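\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\def\T{^{\sf T}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbb{I}}
\def\R{\mathbb{R}}
\def\tX{\widetilde{X}}
\def\tY{\widetilde{Y}}
\def\hS{\widehat{S}}
\def\hb{\widehat{\beta}}
\def\cC{\mathcal{C}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cV{\mathcal{V}}

\begin{document}

\title{A Thinning and Ranking Approach to the Sharp Multiple Testing Boundary for High-Dimensional Confounded Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
False discovery rate (FDR) control in high-dimensional regression with hidden confounders is usually obtained by thresholding debiased statistics. The squared signal strength this requires is the product of a multiplicity factor and a variance inflation factor. This paper determines how much of that product is necessary. We assume Gaussian noise, a known number of pervasive confounders, and at most $s=o\{\sqrt n/(\kappa^3\log p)\}$ nonzero coefficients, where the unknown idiosyncratic covariance $\Sigma$ has eigenvalues in $[1/\kappa,\kappa]$ for a known $\kappa$. Neither $\Sigma$ nor its inverse has to be sparse. For bounded $\kappa$, $s\ge\kappa^2$ and every such $\Sigma$, we find, with its exact constant, the minimal signal strength at which FDR control and average power tending to one are compatible over all supports. It is governed by the minimum distances of $\Sigma$ and can lie below the debiasing threshold by an arbitrarily large factor. When $\kappa$ may grow, the variances equal one and the active predictors are nearly uncorrelated with each other, the two costs add. The worst-case requirement is then of order $\log(p/s)+\kappa\log\kappa$, whereas debiasing requires order $\kappa\log(p/s)$. One polynomial-time procedure attains both bounds, and it controls the FDR with no minimal signal condition.
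\end{abstract}

\section{Introduction}

Predictors in association studies tend to be correlated for two reasons. A few unrecorded variables, such as ancestry or batch, act on most of them at once. Once these are accounted for, the predictors remain correlated through linkage or shared pathways. Both features are present in the model
\begin{equation}\label{model}
Y=X\beta+H\phi+\xi,\qquad X=H\Psi+E .
\end{equation}
Here $Y\in\R^n$ and $X\in\R^{n\times p}$ are observed, the confounders $H\in\R^{n\times q}$ are hidden, and the rows of $E$ have covariance $\Sigma$ with inverse $\Omega=(\omega_{jk})$. The task is to test $\beta_j=0$ for all $j$ while controlling the FDR.

\citet{sun2022} remove the first kind of correlation by projecting out the leading principal components, and handle the second kind by debiasing. Their estimator of $\beta_j$ has asymptotic variance $\sigma^2\omega_{jj}/n$, where $\sigma^2$ is the noise variance. With $s$ signals, a Benjamini--Hochberg threshold on such statistics can have power tending to one only if the signals satisfy, to first order,
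\begin{equation}\label{product}
n\beta_j^2/\sigma^2\ \ge\ \omega_{jj}\times 2\log(p/s);
\end{equation}
see Proposition \ref{prop:debias-limit}. Each factor in \eqref{product} looks unavoidable. The first is the efficiency bound for one coefficient when $\Omega$ is sparse \citep{vdg2014}, and the second is the multiple testing boundary for independent statistics \citep{acr2024}. This article shows that their product is in general avoidable, and finds what replaces it.

\subsection{Connections to Existing Works}

Estimation and single-coefficient inference under dense confounding were developed by \citet{cevid2020} and \citet{guo2022}, and extended to nonlinear models by \citet{wang2025}. For simultaneous inference, Theorem 4 of \citet{sun2022} shows that every signal is found if $n\beta_j^2/\sigma^2$ exceeds $(8+\epsilon)\omega_{jj}\log p$. Without confounders, \citet{jj2019} obtain average power tending to one at the level \eqref{product}, with $\omega_{jj}$ replaced by its maximum.

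Boundaries with exact constants over all supports are known in sequence models \citep{ac2017,butucea2018,acr2024}, and optimal selection for independent Gaussian predictors is treated by \citet{nt2020}. For general covariances, \citet{wainwright2009} gives necessary conditions and sufficient conditions for support recovery, whose constants do not match.

The closest statistical work is that of \citet{jijin2012}, \citet{jzz2014} and \citet{jizhao2014}. They assume a sparse Gram matrix and a support drawn at random, and derive optimal exponents for the average number of selection errors. In that setting they already show that correlation need not raise the threshold for finding most signals. We borrow from them the idea of testing small connected components of a correlation graph, and constrained quadratic forms like ours occur in the exponents of \citet{jzz2014}. Our results differ in that the covariance need not be sparse, its condition number may grow, the support may be the least favorable one, and the FDR is controlled at every sparse $\beta$.

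The role of minimum distance comes from communication theory \citep{forney1972}. \citet{lupas1989} contrast it with the efficiency $1/\omega_{jj}$ of the decorrelating detector, for a fixed number of users and vanishing noise, and \citet{va1991} use that detector as a first stage. Screening on one subsample and testing on another is due to \citet{wr2009}. A cheap first pass with no multiplicity correction is the idea behind distilled sensing \citep{haupt2011}.

\subsection{Challenges of Dependence}

An eigenvalue bound on $\Sigma$ does not make dependence local. A predictor may have no noticeable correlation with any other single predictor and still be well explained by all of them together. Many weakly correlated signals can then cancel its marginal association with $Y$, so marginal and graph-based screening can miss it. Debiasing prevents this cancellation, at the price of the factor $\omega_{jj}$.

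Our way out starts from the fact that discarding most null predictors is much easier than discarding nearly all of them. With a small fraction of the sample, debiased statistics can retain almost every signal while retaining each null with probability a negative power of $\kappa\log p$. This hardly reduces the multiplicity. It does remove the collinearity: outside a short list, the retained predictors split into small groups that are nearly uncorrelated with all the other retained predictors taken together. The bulk of the sample can then pay for multiplicity with no variance inflation between groups.

\subsection{Our Contributions}

All results assume Gaussian noise, pervasive confounders of known number, a known bound $\kappa$ with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, and $s=o\{\sqrt n/(\kappa^3\log p)\}$. The full conditions are Assumptions \ref{a1}--\ref{a3}.

First, we determine the multiple testing boundary. For a nonempty set $J$ and $r>0$, put
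\begin{equation}\label{dN}
\begin{split}
d^2(J)&=\min\{x\T\Sigma_{JJ}x:\ |x_j|\ge1\text{ for all }j\in J\},\\
N(r)&=\text{the largest number of disjoint sets $J$ with }d^2(J)\le r,
\end{split}
\end{equation}
and define
\begin{equation}\label{taustar}
\tau_*^2=\frac{2\sigma^2}{n}\,\max_{r>0}\frac{\log_+\{N(r)/s\}}{r}.
\end{equation}
Let $\kappa$ be bounded, let $s\ge\kappa^2$, and let the number of signals lie between $s/2$ and $s$. Theorem \ref{thm:boundary} shows that our procedure has average power tending to one whenever all signals exceed $(1+\epsilon)\tau_*$. At $(1-\epsilon)\tau_*$, every procedure with FDR at most $\alpha$ has worst-case power at most $\alpha+o(1)$. For a first-order moving average design with unit variances, $n\tau_*^2/\sigma^2=2\log(p/s)$, however large $\omega_{jj}$ is.

Second, we show that multiplicity and collinearity add when the variances equal one and the active predictors are nearly uncorrelated with each other. They may still be highly correlated with null predictors. In the worst case over designs, the required value of $n\beta_j^2/\sigma^2$ is of order $\log(p/s)+\kappa\log\kappa$ (Theorem \ref{thm:additive}). This improves on \eqref{product} by a factor that can be as large as $\log p/(\log\log p)^2$.

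Third, the same procedure controls the FDR at every sparse $\beta$ (Theorem \ref{thm:fdr}) and does not use $s$ or the signal strength. For bounded $\kappa$ it replaces $\omega_{jj}$ in \eqref{product} by the variance factor of least squares on the true support, even in the presence of weak signals (Corollary \ref{cor:oracle}). To our knowledge these results are new even when $q=0$.

\subsection{Outline of the Paper}

Section \ref{sec:model} states the model and summarizes the method. Section \ref{sec:construct} builds a ranking of the predictors. Section \ref{sec:inference} turns it into a multiple testing procedure and gives the FDR, power and optimality results. All proofs are in the Appendix.

\section{Model and Algorithm}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean and operator norms, $|A|_\infty$ for the largest absolute entry of $A$, and $A_j$, $A_J$ for columns of $A$. Let $\log_+x=\log(x\vee1)$. Let $S_0$ be the support of $\beta$ and $s_0=|S_0|$. For a rejection set $\hS$,
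\[
\mathrm{FDR}=\E\frac{|\hS\setminus S_0|}{|\hS|\vee1},\qquad
\mathrm{Power}=\E\frac{|\hS\cap S_0|}{s_0}.
\]
Four abbreviations are used throughout:
\[
L=\log p,\qquad g=\kappa L,\qquad \ell=\log g,\qquad m=\lceil L/\ell\rceil .
\]
The numbers $M\ge1$, $\alpha\in(0,1)$ and $\delta\in(0,1/20]$ are fixed, and the constants $C,c$ depend only on them. Everything else may vary with $n$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. All $o(1)$ terms are uniform over the models allowed below.

\subsection{Model Description}

\begin{assumption}\label{a1}
The matrices $H$, $E$ and the vector $\xi$ are independent and have i.i.d.\ centered rows. The rows of $H$ and of $E\Sigma^{-1/2}$ have identity covariance and sub-Gaussian norm at most $M$. Moreover $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, and $\xi_i$ is Gaussian with variance $\sigma^2\in[M^{-2},M^2]$.
\end{assumption}

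\begin{assumption}\label{a2}
We have $0\le q\le ML$ and $|\Psi|_\infty\le M$, and the $q$ singular values of $\Psi$ lie in $[\sqrt p/M,M\sqrt p]$. Also $\|\phi\|\le\bar\phi$, where $1\le\bar\phi^2\le M\min\{L,\,p/(\kappa n)\}$.
\end{assumption}

\begin{assumption}\label{a3}
We have $g^6\le n$ and $s_0\le s$, where $s\ge 1$ and $\kappa^3sL=o(\sqrt n)$.
\end{assumption}

The procedure uses $q$, $\kappa$ and $M$. It does not use $\Sigma$, $\Psi$, $\sigma$ or $s$. For large $n$ the assumptions give $n\le Mp$, $\ell\le L$, $m\le 2L/\ell\le L$ and $\log(p/s)\ge L/2$.

Compared with \citet{sun2022}, we add Gaussian noise and the bound $\|\phi\|^2\lesssim p/(\kappa n)$. For bounded $\kappa$, their conditions imply this bound if $\|\phi\|$ is bounded or $p\ge n\log p$. We allow $\kappa$ to grow, and we drop their conditions on the sparsity of $\Omega$, on the independence of the nodewise residuals and on the partial correlations.

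\subsection{Outline of the Algorithm}

\begin{algo}[Thinning and ranking]\label{alg}\upshape
Split the observations into three subsamples of sizes $n_1=n_3=\lfloor\delta n\rfloor$ and $n_2=n-2n_1$.
\begin{enumerate}
\item \textbf{Decorrelating and debiasing.} In each subsample, remove $q$ principal components and fit a Lasso. In subsamples 1 and 3, compute the debiased statistics \eqref{T}.
\item \textbf{Thinning.} Using subsample 1, retain the set $\cC$ in \eqref{C} and divide it into components.
\item \textbf{Ranking.} Using subsample 2, score the components by \eqref{Q} and rank the predictors in $\cC$.
\item \textbf{Simultaneous inference.} Using subsample 3, apply the weighted step-up rule \eqref{stepup}.
\end{enumerate}
\end{algo}

\section{Construction of the Ranking}\label{sec:construct}

\subsection{Step 1: Decorrelating and Debiasing}

Fix a subsample $a\in\{1,2,3\}$, and let $X,Y,H,E,\xi$ refer to its rows. Following \citet{sun2022}, let $F$ project onto the orthogonal complement of the top $q$ left singular vectors of $X$. Put $\tX=FX$, $\tY=FY$ and $G=\tX\T\tX/n_a$. For a sufficiently large constant $A=A(M,\delta)$, set
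\[
\lambda=A\sqrt{\kappa L/n},\qquad \mu=A\kappa\sqrt{L/n},
\]
and let $\hb$ minimize $\|\tY-\tX v\|^2/(2n_a)+\lambda\|v\|_1$ over $v\in\R^p$.

For $a\in\{1,3\}$, choose $Z\in\R^{n_a\times p}$ and a symmetric matrix $B$, as functions of $X$ alone, such that
\begin{equation}\label{sdp}
|Z\T\tX/n_a-I|_\infty\le\mu,\qquad Z\T Z/n_a\preceq\kappa I+B,\qquad |B|_\infty\le\kappa/L .
\end{equation}
Take $Z=0$ if there is no solution. The first constraint is that of \citet{jm2014}. The other two are convex, and they keep small sets of null statistics from being large together. Define
\begin{equation}\label{T}
T_j^{(a)}=\frac1\nu\Big\{\hb_j+\frac{Z_j\T(\tY-\tX\hb)}{n_a}\Big\},\qquad \nu=M\sqrt{2\kappa/n_1}.
\end{equation}
These statistics only have to detect coefficients above the \emph{resolution level}
\begin{equation}\label{tau0}
\tau_0=16\nu\sqrt\ell\ \asymp\ \sqrt{\kappa\log(\kappa L)/n}.
\end{equation}
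For bounded $\kappa$ this is of order $\sqrt{\log\log p/n}$, so loose constants in this step do not affect the boundary.

\subsection{Step 2: Thinning}

Retain the predictors in
\begin{equation}\label{C}
\cC=\{j:\ |T_j^{(1)}|\ge7\sqrt\ell\}.
\end{equation}
Let $\widehat\Gamma$ be the graph joining $j\ne k$ when $|G_{jk}|\ge g^{-2}$ in subsample 1. A \emph{component} is a connected component of the restriction of $\widehat\Gamma$ to $\cC$.

The analysis also uses the population graph $\Gamma$, which joins $j\neq k$ when $|\Sigma_{jk}|\ge g^{-2}/2$. Since $\sum_k\Sigma_{jk}^2\le\kappa^2$, its degrees are at most $D=4\kappa^2g^4$.

\subsection{Step 3: Ranking}

Here $\tX,\tY,G,\hb$ come from subsample 2. Call a component $I$ \emph{regular} if $|I|\le m$, $G_{II}$ is invertible, and for each $j\in I$ there is $h_j\in\R^{n_2}$ with
\begin{equation}\label{h}
\|h_j\|^2\le n_2/g^2,\qquad
\max_{k\le p}\big|h_j\T\tX_k/n_2-G_{jk}\,\I(k\in\cC\setminus I)\big|\le\mu .
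\end{equation}
The $h_j$ are chosen without looking at the responses of subsample 2. Condition \eqref{h} says that the other retained predictors can be adjusted for at a negligible cost in variance.

For a regular $I$ and $j\in I$, put
\[
U_j=\tX_j\T(\tY-\tX_{\cC\setminus I}\hb_{\cC\setminus I})-h_j\T(\tY-\tX\hb).
\]
With $\widehat\sigma^2=\|\tY-\tX\hb\|^2/n_2$, the score of $I$ is
\begin{equation}\label{Q}
Q_I=\Big\{\frac{\|V_I\|}{(1+\delta)\widehat\sigma}-\ell^{1/4}|I|^{1/2}\Big\}_+,\qquad V_I=(n_2G_{II})^{-1/2}U_I .
\end{equation}

Components in which signals can nearly cancel each other receive a head start. Let $d_G^2$ be defined as in \eqref{dN} with $G$ in place of $\Sigma$. Sort the regular components by increasing value of $\min_{\emptyset\ne J\subseteq I}d_G^2(J)$, and let $i(I)$ be the position of $I$. Define
\[
\Pi_I=i(I)\exp(-Q_I^2/2).
\]
List first the predictors in irregular components, and then those in regular components by increasing $\Pi_I$. All ties are broken by index. Let $R_j$ be the position of $j\in\cC$ in this list.

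Sorting takes at most $3^m=p^{o(1)}$ convex quadratic programs per component, one for each choice of support and signs. The whole procedure therefore solves polynomially many convex programs of polynomial size.

\subsection{Theoretical Properties}

Assumptions \ref{a1}--\ref{a3} are in force in this section. Write $\|v\|_\Sigma^2=v\T\Sigma v$.

\begin{proposition}\label{prop:design}
Fix a subsample and nonrandom vectors $v_1,\dots,v_p\in\R^p$. W.h.p., for all $j,k$,
\begin{gather}
\|FH\phi\|\le C,\qquad |G-\Sigma|_\infty\le C\kappa\sqrt{L/n}\le g^{-2}/2,\label{p1a}\\
|(Ev_j)\T Ev_k/n_a-v_j\T\Sigma v_k|\le C\|v_j\|_\Sigma\|v_k\|_\Sigma\sqrt{L/n},\label{p1b}\\
|(Ev_j)\T\tX_k/n_a-(\Sigma v_j)_k|\le C\|v_j\|_\Sigma\sqrt{\kappa L/n},\label{p1c}
\end{gather}
with $C$ not depending on $A$. W.h.p.\ also $\|\hb-\beta\|_1\le24\kappa\lambda s$, and $\widehat\sigma/\sigma\to1$ in probability.
\end{proposition}

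\begin{proposition}\label{prop:T}
For $a\in\{1,3\}$ there is a vector $W^{(a)}$, a function of subsample $a$, such that w.h.p.
\[
\max_j|T_j^{(a)}-\beta_j/\nu-W_j^{(a)}|\le\sqrt\ell .
\]
Given the design of that subsample, $W^{(a)}$ is centered Gaussian, and $\mathrm{Cov}(W^{(a)}_J)\preceq I$ whenever $|J|\le L$.
\end{proposition}

The next result is the sense in which thinning removes collinearity. It holds for every support and every $\Sigma$ allowed by the assumptions.

\begin{proposition}\label{prop:thin}
If $s_0\ge1$, then w.h.p.\ at most $s_0g^6$ predictors lie in irregular components.
\end{proposition}

To describe which signals are ranked early, define the energy of a set $J\subseteq S_0$ by
\[
e(J)=n\beta_J\T\Sigma_{JJ}\beta_J/\sigma^2 .
\]

\begin{definition}\label{def:visible}
For $\tau\ge\tau_0$, let $\cV(\tau)$ be the set of $j$ such that $|\beta_j|\ge\tau$ and
\begin{equation}\label{visible}
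(1-5\delta)\sqrt{e(J)}\ \ge\ \sqrt{2\log_+\frac{N\{(1+\delta)d^2(J)\}}{s_0}}+2\ell^{1/4}|J|^{1/2}
\end{equation}
for every $\Gamma$-connected set $J$ with $j\in J\subseteq S_0$ and $|J|\le m$. These signals are called visible.
\end{definition}

\begin{proposition}\label{prop:rank}
Let $s_0\ge1$. Let $\cL$ be the initial segment of the ranking formed by the irregular components and the regular components with $\Pi_I\le s_0$. Then $|\cL|\le s_0g^7$ w.h.p., and for $\tau\ge\tau_0$,
\begin{equation}\label{miss}
\E|\cV(\tau)\setminus\cL|\le o(s_0)+\frac{2\kappa^4}{\delta^2\tau^2}\sum_k\beta_k^2\,\I(|\beta_k|<\tau_0).
\end{equation}
\end{proposition}

Among the first $s_0g^7$ predictors, the remaining multiplicity is of order $\ell$ instead of $L$. A small third subsample can afford this even with inflated variances.

\section{Simultaneous Inference}\label{sec:inference}

\subsection{Rank-Weighted Multiple Testing Procedure}

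Let $c_p=\sum_{i\le p}1/i$ and $P_j=1\wedge2\exp\{-(|T_j^{(3)}|-\sqrt\ell)_+^2/2\}$. Define
\begin{equation}\label{stepup}
\hS(r)=\Big\{j\in\cC:\ R_jP_j\le\frac{\alpha r}{2c_p^2}\Big\},\qquad
\widehat r=\max\{r\in\{0,\dots,p\}:|\hS(r)|\ge r\},
\end{equation}
and reject the hypotheses in $\hS=\hS(\widehat r)$. This is the procedure of \citet{by2001} with weights proportional to $1/R_j$; see \citet{br2008} for the weighted form.

\subsection{FDR Control}

\begin{theorem}\label{thm:fdr}
Under Assumptions \ref{a1}--\ref{a3}, Algorithm \ref{alg} has $\mathrm{FDR}\le\alpha$ for all sufficiently large $n$, uniformly over all $\beta$ with at most $s$ nonzero entries. This remains true if a rejection with $\mathrm{sign}(T^{(3)}_j)\ne\mathrm{sign}(\beta_j)$ is counted as false.
\end{theorem}

The last step debiases in the full model. Its validity therefore does not depend on the earlier steps having retained all signals.

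\subsection{Power Analysis}

\begin{theorem}\label{thm:power}
Under Assumptions \ref{a1}--\ref{a3}, if $s_0\ge1$ and $\tau\ge\tau_0$, then
\[
\E|\cV(\tau)\setminus\hS|\le o(s_0)+\frac{2\kappa^4}{\delta^2\tau^2}\sum_k\beta_k^2\,\I(|\beta_k|<\tau_0).
\]
\end{theorem}

In the rest of this section, $\epsilon\in(0,1)$ is fixed and the algorithm is run with $\delta\le\epsilon/20$. Lower bounds apply to all procedures, including randomized ones and those that know $H,\Psi,\Sigma$ and $\sigma$.

The first consequence allows weak signals. For $j\in S_0$, let $\omega_{jj}^{S_0}$ be the diagonal entry of $(\Sigma_{S_0S_0})^{-1}$ indexed by $j$. It satisfies $1/\Sigma_{jj}\le\omega_{jj}^{S_0}\le\omega_{jj}$.

\begin{corollary}\label{cor:oracle}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $\kappa$ is bounded.
\begin{enumerate}
\item[(a)] Let $s_0\geq 1$. In expectation, Algorithm \ref{alg} misses only $o(s_0)$ of the coefficients with
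\[
|\beta_j|\ge(1+\epsilon)\sigma\sqrt{2\,\omega_{jj}^{S_0}\log(p/s_0)/n}.
\]
\item[(b)] Suppose each column of $\Omega$ has at most $u$ nonzero entries, with $u$ fixed and $s\ge u$. Take any procedure with $\mathrm{FDR}\le\alpha$ whenever $s_0\le s$ and $\|\phi\|\le\bar\phi$. There is such a pair $(\beta,\phi)$ for which exactly $\lfloor s/u\rfloor$ coefficients satisfy $|\beta_j|\ge(1-\epsilon)\sigma\sqrt{2\omega_{jj}\log(p/s)/n}$, and the procedure finds an expected fraction at most $\alpha+o(1)$ of them.
\end{enumerate}
\end{corollary}

Part (b) shows what the product \eqref{product} pays for. It protects against a signal surrounded by smaller coefficients that are tuned to cancel it. A minimal signal condition restricts such tuning, and we now find the boundary under that condition.

\subsection{The Sharp Boundary}

Let
\[
\Theta(s,\tau)=\Big\{(\beta,\phi):\ s/2\le s_0\le s,\ \min_{j\in S_0}|\beta_j|\ge\tau,\ \|\phi\|\le\bar\phi\Big\},
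\]
and recall $\tau_*$ from \eqref{taustar}.

\begin{theorem}\label{thm:boundary}
Suppose Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(a)] Algorithm \ref{alg} has $\mathrm{Power}\to1$ uniformly on $\Theta\{s,(1+\epsilon)\tau_*\vee\tau_0\}$.
\item[(b)] Suppose in addition that $s\ge\kappa^2$ and
\begin{equation}\label{resolution}
n\tau_*^2/(\kappa\ell)\to\infty .
\end{equation}
Then $\tau_0=o(\tau_*)$, and every procedure with $\mathrm{FDR}\le\alpha$ on $\Theta\{s,(1-\epsilon)\tau_*\}$ has $\mathrm{Power}\le\alpha+o(1)$ at some point of that set.
\end{enumerate}
Condition \eqref{resolution} always holds when $\kappa$ is bounded.
\end{theorem}

Power $\alpha$ is attained by ignoring the data and rejecting everything with probability $\alpha$. The worst-case power thus passes from trivial to full at $\tau_*$.

Put $d_{\min}^2=\min_Jd^2(J)$. If there are $p^{1-o(1)}$ disjoint sets attaining this minimum, then \eqref{taustar} reduces to
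\begin{equation}\label{dmin}
n\tau_*^2/\sigma^2=\{2+o(1)\}\log(p/s)/d_{\min}^2 .
\end{equation}
In general, the maximum in \eqref{taustar} weighs how well a pattern of signals can hide against the number of places where it can occur.

\subsection{Separated Signals}

Let $\Theta_{\rm sep}(s,\tau)$ be the subset of $\Theta(s,\tau)$ in which no edge of $\Gamma$ joins two signals. Correlations between signals and null predictors are not restricted further.

\begin{theorem}\label{thm:additive}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $\Sigma_{jj}=1$ for all $j$. Let $\tau_1=\sigma\sqrt{2\log(p/s)/n}$.
\begin{enumerate}
\item[(a)] With $\tau=(1+\epsilon)\tau_1\vee\tau_0$, Algorithm \ref{alg} has $\mathrm{Power}\to1$ uniformly on $\Theta_{\rm sep}(s,\tau)$. Its power also tends to one on average over a uniformly drawn support of size $s$, with arbitrary coefficients of magnitude at least $\tau$.
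\item[(b)] If $\log\kappa=o(L)$, every procedure with $\mathrm{FDR}\le\alpha$ on $\Theta_{\rm sep}\{s,(1-\epsilon)\tau_1\}$ has $\mathrm{Power}\le\alpha+o(1)$ at some point of that set.
\item[(c)] Let $\kappa\to\infty$. Let $\Sigma$ be block diagonal with blocks of size $\lfloor\kappa\rfloor$ and within-block correlation $1-1/\kappa$, any leftover predictors being uncorrelated. Then the conclusion of (b) holds on $\Theta_{\rm sep}(s,\sigma\sqrt{\kappa\log\kappa/n})$.
\end{enumerate}
\end{theorem}

We have $\kappa\ell\le3\kappa\log\kappa$ if $\kappa\ge\sqrt L$, and $\kappa\ell=o(L)$ otherwise. Hence, as long as $\kappa\log\kappa=o(\log p)$, the boundary for separated signals is $\tau_1$, exactly as for uncorrelated predictors. For general $\kappa$, combine (a), part (b) with $\Sigma=I$, and (c). In the worst case over designs with unit variances, the required signal strength $\tau$ satisfies
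\[
n\tau^2/\sigma^2\asymp\log(p/s)+\kappa\log\kappa .
\]
Part (c) also shows that the resolution level $\tau_0$ cannot be lowered in order when it is the binding constraint.

\subsection{Comparisons of the Methods}

The following fact makes \eqref{product} precise. Let $\Phi$ be the standard normal distribution function.

\begin{proposition}\label{prop:debias-limit}
Let $1\le s_0\le s\le\sqrt p$. Suppose $T_j=\{1+o_P(1)\}\sqrt n\beta_j/(\sigma\sqrt{\omega_{jj}})+O_P(1)$ along every sequence of indices $j\in S_0$. Let $\hS=\{j:|T_j|\ge\widehat t\,\}$, where either $\widehat t=\sqrt{2L}$ or $2p\{1-\Phi(\widehat t\,)\}\le\alpha(|\hS|\vee1)$. If $\mathrm{FDR}\le\alpha$ and $|\beta_j|\le(1-\epsilon)\sigma\sqrt{2\omega_{jj}\log(p/s)/n}$ for all $j$, then $\mathrm{Power}\le\alpha+o(1)$. The same holds if $\mathrm{FDR}\le\alpha+o(1)$.
\end{proposition}

By Theorems 1 and 3 of \citet{sun2022}, this covers their procedure under their assumptions. Table \ref{tab} compares the thresholds for two standard designs.

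\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Design (unit variances) & Debiasing & Optimal, all supports & Optimal, separated\\
\midrule
AR(1), parameter $\rho$ & $\dfrac{1+\rho^2}{1-\rho^2}$ & $1\vee\dfrac1{2(1-|\rho|)}$ & $1$\\[2ex]
MA(1), parameter $\vartheta$ & $\dfrac{1+\vartheta^2}{1-\vartheta^2}$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\caption{Required value of $n\beta_j^2/\sigma^2$ in units of $2\log(p/s)$, for fixed $\rho,\vartheta\in(-1,1)$.}\label{tab}
\end{table}

The gap is not special to these designs. Suppose $\Sigma_{jj}=1$ and $\omega_{jj}=\omega>1$ for all $j$, and suppose all partial correlations are at most $\theta<1$ in absolute value, as in Assumption 7 of \citet{sun2022}. Then
\begin{equation}\label{strict}
1/d_{\min}^2\le\max\{1,\ \omega(1+\theta)/2\}<\omega ,
\end{equation}
so $\tau_*$ lies strictly below the debiasing threshold.

These comparisons are first-order and concern average power. We do not determine the sharp threshold for finding every signal, which is the stronger event in Theorem 4 of \citet{sun2022}. The numerical constants in Algorithm \ref{alg} were chosen to keep the proofs short, and we make no claim about its performance at moderate sample sizes.

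\appendix
\section{Proofs}

Throughout, $n$ is sufficiently large.

\subsection{Proof of Proposition \ref{prop:design}}

If $q=0$ then $\tX=E$ and \eqref{Rj} below is trivial, so let $q\ge1$. Standard singular value bounds for matrices with independent sub-Gaussian rows \citep[Theorem 4.6.1]{vershynin2018} show that w.h.p.\ the singular values of $H$ lie in $[c\sqrt n,C\sqrt n]$, and
\[
\|E\Psi\T\|\le C\sqrt{\kappa np},\qquad \|E\|^2\le C\kappa p .
\]
The matrix $H\Psi\Psi\T H\T$ then has rank $q$ and nonzero eigenvalues at least $cnp$. It differs from $XX\T$ by at most $C(n\sqrt{\kappa p}+\kappa p)=o(np)$ in operator norm. Let $P_H$ project onto the columns of $H$. By the Davis--Kahan theorem,
\[
\|(I-F)-P_H\|\le C(\sqrt{\kappa/p}+\kappa/n)\le C/(\bar\phi\sqrt n),
\]
where the last step uses Assumption \ref{a2} and $\kappa^2L\le n$. Thus $\|FH\|\le C/\bar\phi$ and $\|FH\phi\|\le C$.

The column $E_j$ has independent sub-Gaussian entries and is independent of $H$. By the Hanson--Wright inequality and a union bound, w.h.p.\ $\|P_HE_j\|\le C\sqrt{\kappa(q+L)}$ and $\|E_j\|\le C\sqrt{\kappa n}$ for all $j$. Since $\tX_j-E_j=FH\Psi_j-(I-F)E_j$ and $\|\Psi_j\|\le M\sqrt q$,
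\begin{equation}\label{Rj}
\max_j\|\tX_j-E_j\|\le C\sqrt{\kappa L}.
\end{equation}

Bernstein's inequality and a union bound give \eqref{p1b} for all pairs taken from the $v_j$ and the coordinate vectors. Together with \eqref{Rj} and the Cauchy--Schwarz inequality, this gives \eqref{p1c} and $|G-\Sigma|_\infty\le C\kappa\sqrt{L/n}$. Because $n\ge g^6$, the last bound is at most $Cg^{-2}/\sqrt L\le g^{-2}/2$.

For the Lasso, write $\tY=\tX\beta+\zeta$ with $\zeta=F(\xi+H\phi)$. W.h.p.\ $|\tX\T\zeta|_\infty/n_a\le C\sqrt{\kappa L/n}\le\lambda/2$. The basic inequality then shows that $\Delta=\hb-\beta$ satisfies $\|\Delta\|_1\le4\sqrt s\|\Delta\|$ and $\Delta\T G\Delta\le3\lambda\sqrt s\|\Delta\|$. By Assumption \ref{a3},
\[
\Delta\T G\Delta\ge(\kappa^{-1}-16s|G-\Sigma|_\infty)\|\Delta\|^2\ge\|\Delta\|^2/(2\kappa).
\]
Hence $\|\Delta\|_1\le24\kappa\lambda s$ and $\Delta\T G\Delta\le18\kappa\lambda^2s=o(1)$. Since $\|\zeta\|^2/(n_a\sigma^2)\to1$ in probability, so does $\widehat\sigma/\sigma$. \qed

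\medskip
We record two consequences of \eqref{p1a}. In subsample 1, $\widehat\Gamma$ is a subgraph of $\Gamma$, and $\Sigma_{jk}^2\le4g^{-4}$ for distinct $j,k$ not joined in $\widehat\Gamma$. In subsample 2, since $mg^{-2}\le1/(\kappa g)$,
\begin{equation}\label{relative}
(1-1/g)\Sigma_{JJ}\preceq G_{JJ}\preceq(1+1/g)\Sigma_{JJ},\qquad \|G_{JJ}^{-1}\|\le2\kappa\qquad(|J|\le m).
\end{equation}

\subsection{Proof of Proposition \ref{prop:T}}

Apply Proposition \ref{prop:design} with $v_j=\Omega_j$, for which $\|v_j\|_\Sigma^2=\omega_{jj}\le\kappa$. It shows that $Z=E\Omega$ and $B=Z\T Z/n_a-\Omega$ satisfy \eqref{sdp} w.h.p., so the program is feasible.

The chosen $Z$, including the default $Z=0$, satisfies $\|Z_J\|^2\le2\kappa n_a$ for $|J|\le L$. Therefore $W^{(a)}=Z\T F\xi/(n_a\nu)$ has the stated conditional law. Finally,
\[
\nu T^{(a)}-\beta-\nu W^{(a)}=(I-Z\T\tX/n_a)(\hb-\beta)+Z\T FH\phi/n_a .
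\]
After division by $\nu$, each entry on the right is w.h.p.\ at most $C\kappa^2sL/\sqrt n+C\le\sqrt\ell$ in absolute value. \qed

\subsection{Proof of Proposition \ref{prop:thin}}

Write $W=W^{(1)}$ and $\cN=\{j\notin S_0:|W_j|\ge6\sqrt\ell\}$. By Proposition \ref{prop:T}, $\cC\setminus S_0\subseteq\cN$ w.h.p. Condition on a design of subsample 1 that satisfies the bound on $|G-\Sigma|_\infty$ in \eqref{p1a}. This fixes $\widehat\Gamma$.

If $J\subseteq\cN$, one of the $2^{|J|}$ signed sums of $(W_j)_{j\in J}$ is at least $6\sqrt\ell|J|$. For $|J|\le L$ each sum has variance at most $|J|$. Hence
\begin{equation}\label{spread}
\P(J\subseteq\cN)\le(2g^{-18})^{|J|}\le\varrho^{|J|},\qquad \varrho=g^{-17},\quad |J|\le L .
\end{equation}

\emph{Large components.} A connected set of size $m$ is the range of a walk of length $2(m-1)$. There are thus at most $pD^{2m}\le pg^{12m}$ such sets. By \eqref{spread}, the probability that $\cN$ contains one is at most $pg^{-5m}\le p^{-4}$.

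So w.h.p.\ every connected piece of $\cC\setminus S_0$ has fewer than $m$ elements. A component with more than $m$ elements then contains a signal, and each of its null pieces is adjacent to a signal. These components contain at most $s_0(1+Dm)$ predictors in total.

\emph{Diffuse correlation with retained nulls.} Fix $j$. Put $c_k=\Sigma_{jk}^2$ if $k\ne j$ and $k$ is not joined to $j$ in $\widehat\Gamma$, and $c_k=0$ otherwise. Then $c_k\le4g^{-4}$ and $\sum_kc_k\le\kappa^2$. Let $b_j=\sum_{k\in\cN}c_k$ and $t=\lfloor L\rfloor$. By \eqref{spread},
\[
\E b_j^t\le\sum_{k_1,\dots,k_t}c_{k_1}\cdots c_{k_t}\,\varrho^{|\{k_1,\dots,k_t\}|}\le(\kappa^2\varrho+4tg^{-4})^t .
\]
The second inequality follows by summing over one index at a time, since each index is either new or equal to one of at most $t$ earlier ones. Markov's inequality and a union bound show that w.h.p.
\[
\max_jb_j\le e^2(\kappa^2\varrho+4Lg^{-4})\le1/(4\kappa g^2).
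\]

\emph{Diffuse correlation with signals.} Let $a_j=\sum_{k\in S_0}\Sigma_{jk}^2$. Since $\sum_ja_j\le s_0\kappa^2$, at most $4\kappa^3g^2s_0$ indices have $a_j>1/(4\kappa g^2)$.

\emph{Feasibility of \eqref{h}.} For $j$ in a component $I$, let $w_j\in\R^p$ have entries $\Sigma_{jk}\I(k\in\cC\setminus I)$. On the events above, $\|w_j\|^2\le a_j+b_j$. The $w_j$ depend only on subsample 1, so Proposition \ref{prop:design} applies to subsample 2 with $v_j=\Omega w_j$.

If $a_j\le1/(4\kappa g^2)$, then $\|v_j\|_\Sigma^2\le\kappa\|w_j\|^2\le1/(2g^2)$. By \eqref{p1a}--\eqref{p1c}, $h_j=Ev_j$ then satisfies \eqref{h}. By \eqref{relative}, $G_{II}$ is invertible when $|I|\le m$. An irregular component of size at most $m$ must therefore contain an index with $a_j>1/(4\kappa g^2)$. The number of predictors in irregular components is at most
\[
s_0(1+Dm)+4\kappa^3g^2s_0m\le s_0g^6 .\qquad\qed
\]

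\subsection{Proof of Proposition \ref{prop:rank}}

\emph{Signals lost in thinning.} Let $\beta^\circ_k=\beta_k\I(k\notin\cC)$, and let $\mathcal E$ be the event that the bound of Proposition \ref{prop:T} holds for $a=1$ and $\max_j|W_j|\le2\sqrt L$. This event holds w.h.p. On it, $k\notin\cC$ implies $|W_k|>|\beta_k|/\nu-8\sqrt\ell$. Consequently
\begin{equation}\label{lostmax}
\max_k|\beta_k^\circ|\le10\nu\sqrt L\le C\sqrt{\kappa L/n}\quad\text{on }\mathcal E .
\end{equation}
If $|\beta_k|\ge\tau_0$, then $\P(k\notin\cC,\mathcal E)\le2\exp\{-\beta_k^2/(8\nu^2)\}\le\varrho$. The function $x\mapsto x^2\exp\{-x^2/(8\nu^2)\}$ decreases on $[\tau_0,\infty)$, so
\begin{equation}\label{lostmean}
\E\big(\|\beta^\circ\|^2\,\I_{\mathcal E}\big)\le s_0\tau_0^2\varrho+\sum_k\beta_k^2\,\I(|\beta_k|<\tau_0).
\end{equation}

From now on we work on the intersection of $\mathcal E$, the high-probability events of Propositions \ref{prop:design} and \ref{prop:thin}, and the event $(1+\delta/2)\sigma\le(1+\delta)\widehat\sigma\le(1+2\delta)\sigma$. Its complement contributes $o(s_0)$ to \eqref{miss}.

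\emph{Expansion of the score.} For a regular $I$ and $j\in I$, substituting $\tY=\tX\beta+\zeta$ gives
\[
U_j=n_2G_{jI}\beta_I+n_2(G\beta^\circ)_j+(\tX_j-h_j)\T\zeta
+\sum_k\{n_2G_{jk}\I(k\in\cC\setminus I)-h_j\T\tX_k\}(\beta_k-\hb_k).
\]
By \eqref{h}, the last sum is at most $n_2\mu\|\hb-\beta\|_1\le C\kappa^{5/2}sL$ in absolute value. By \eqref{p1a} and \eqref{lostmax}, replacing $G\beta^\circ$ by $\Sigma\beta^\circ$ changes the right side by at most $C\kappa^{3/2}sL$. Define
\[
\iota_I=\sqrt{n_2}\,G_{II}^{-1/2}(\Sigma\beta^\circ)_I,\qquad O_I=F(\tX_I-h_I)(n_2G_{II})^{-1/2},
\]
where $h_I$ has columns $h_j$. By \eqref{h} and \eqref{relative}, $\|O_I\|\le1+\sqrt{2\kappa m}/g\le1+\delta/2$. In particular $\|O_I\T H\phi\|\le C$. Since $\|(n_2G_{II})^{-1/2}\|\le\sqrt{2\kappa/n_2}$ and $\kappa^3sL=o(\sqrt n)$,
\begin{equation}\label{expansion}
\big\|V_I-\sqrt{n_2}\,G_{II}^{1/2}\beta_I-\iota_I-O_I\T\xi\big\|\le C|I|^{1/2}.
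\end{equation}
The components are disjoint, so
\begin{equation}\label{iota}
\sum_{I\text{ regular}}\|\iota_I\|^2\le2\kappa n\|\Sigma\beta^\circ\|^2\le2\kappa^3n\|\beta^\circ\|^2\le C\kappa^4Ls_0 .
\end{equation}
The regular components, the positions $i(I)$ and the matrices $O_I$ are determined by subsample 1 and the design of subsample 2. Probabilities involving $O_I\T\xi$ are computed conditionally on these.

\emph{Length of $\cL$.} At most $s_0$ regular components meet $S_0$, and by \eqref{iota} at most $C\kappa^4Ls_0$ have $\|\iota_I\|>1$. For any other regular component, \eqref{expansion} and $\ell\to\infty$ give
\[
Q_I\le Q_I^\circ:=\Big\{\frac{\|O_I\T\xi\|}{(1+\delta/2)\sigma}-|I|^{1/2}\Big\}_+ .
\]
Gaussian concentration gives $\P(Q_I^\circ\ge x)\le e^{-x^2/2}$ for $x>0$. So $i(I)\exp\{-(Q_I^\circ)^2/2\}\le s_0$ has probability at most $s_0/i(I)$. The expected number of such components is at most $s_0(1+L)$, and w.h.p.\ their number is at most $s_0L^2$. With Proposition \ref{prop:thin},
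\[
|\cL|\le s_0g^6+ms_0(1+C\kappa^4L+L^2)\le s_0g^7 .
\]

\emph{Visible signals.} Signals in irregular components belong to $\cL$. We set aside four further groups of visible signals.
\begin{enumerate}
\item Those outside $\cC$. Their expected number is at most $s_0\varrho$.
\item Those in a regular component that contains a null. Such a component contains a point of $\cN$ that is a $\Gamma$-neighbor of $S_0$. By \eqref{spread}, their expected number is at most $ms_0D\varrho=o(s_0)$.
\item Those in a regular component with $\|O_I\T\xi\|>\sigma\ell^{1/4}|I|^{1/2}/2$. Since $\E\|O_I\T\xi\|^2\le4\sigma^2|I|$, their expected number is at most $16s_0/\sqrt\ell$.
\item Those in a regular component $I\subseteq S_0$ with $\|\iota_I\|>\delta\sigma\sqrt{e(I)}$. We have $\sigma^2e(I)\ge n\tau^2|I\cap\cV(\tau)|/\kappa$. By \eqref{iota}, their number is at most $2\kappa^4\|\beta^\circ\|^2/(\delta^2\tau^2)$.
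\end{enumerate}
By \eqref{lostmean} and $\kappa^4\varrho\to0$, the expected total is bounded by the right side of \eqref{miss}.

Any remaining visible signal lies in a regular component $I\subseteq S_0$. This set is $\Gamma$-connected and has at most $m$ elements, so \eqref{visible} holds with $J=I$. By \eqref{relative} and $n_2\ge(1-2\delta)n$, we have $\|\sqrt{n_2}G_{II}^{1/2}\beta_I\|\ge(1-2\delta)\sigma\sqrt{e(I)}$. Then \eqref{expansion} and $(1-3\delta)/(1+2\delta)\ge1-5\delta$ give
\[
Q_I\ge(1-5\delta)\sqrt{e(I)}-2\ell^{1/4}|I|^{1/2}\ge\sqrt{2\log_+\frac{N\{(1+\delta)d^2(I)\}}{s_0}} .
\]
Each of the first $i(I)$ regular components contains a set $J$ with $d_G^2(J)\le d_G^2(I)$. By \eqref{relative}, $d^2(J)\le(1+\delta)d^2(I)$. These sets are disjoint, so $i(I)\le N\{(1+\delta)d^2(I)\}$. Therefore $\Pi_I\le s_0$ and $I\subseteq\cL$. \qed

\subsection{Proofs of Theorems \ref{thm:fdr} and \ref{thm:power}}

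\begin{proof}[Proof of Theorem \ref{thm:fdr}]
Let $P_j^\circ=1\wedge2\exp\{-(W_j^{(3)})^2/2\}$. Condition on the first two subsamples, which fixes the ranks. Then $\P(P_j^\circ\le x)\le x$ for all $x\ge0$. On the event of Proposition \ref{prop:T}, $P_j\ge P_j^\circ$ whenever $\beta_j=0$ or $T_j^{(3)}$ has the wrong sign.

Put $t_j=\alpha/(2c_p^2R_j)$. For every $r\in\{1,\dots,p\}$,
\[
\frac{\I(P_j^\circ\le t_jr)}{r}\le\sum_{i=1}^{p-1}\frac{\I(P_j^\circ\le t_ji)}{i(i+1)}+\frac{\I(P_j^\circ\le t_jp)}{p}.
\]
The right side does not involve $r$ and has mean at most $t_jc_p$. Since $|\hS|\ge\widehat r$, and $\hS$ is empty when $\widehat r=0$,
\[
\mathrm{FDR}\le\E\sum_{j\in\cC}t_jc_p+o(1)\le\alpha/2+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Let $\mathcal A=\{j\in\cV(\tau)\cap\cL:|W_j^{(3)}|\le6\sqrt\ell\}$. The last condition removes at most $s_0\varrho$ signals in expectation. W.h.p., every $j\in\mathcal A$ has $R_j\le s_0g^7$ and $|T_j^{(3)}|-\sqrt\ell\ge8\sqrt\ell$, so that $R_jP_j\le2s_0g^{-25}$.

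If $|\mathcal A|\ge s_0/g$, this bound is below $\alpha|\mathcal A|/(2c_p^2)$. Then $\widehat r\ge|\mathcal A|$ and $\mathcal A\subseteq\hS$. In either case $|\mathcal A\setminus\hS|\le s_0/g$ w.h.p. The theorem now follows from \eqref{miss}.
\end{proof}

\subsection{A Lower Bound for Planted Patterns}

The following change-of-measure argument, of a familiar type, supplies all the lower bounds.

\begin{lemma}\label{lem:plant}
Suppose Assumptions \ref{a1}--\ref{a3} hold and fix $\epsilon\in(0,1)$. Let $\mathcal X_1,\dots,\mathcal X_k$ each consist of $b$ vectors in $\R^p$. Suppose the $kb$ supports are nonempty, disjoint and of size at most $u$, with $ku\le s$, and all entries are at most $C\sqrt{\kappa L/n}$ in absolute value. Suppose $b\to\infty$, $\log u=o(\log b)$, and there are vectors $z_i$ with
\[
n\|x-z_i\|_\Sigma^2\le2(1-\epsilon)\sigma^2\log b\qquad(x\in\mathcal X_i).
\]
Draw $x_i$ uniformly from $\mathcal X_i$, independently, and set $\beta=\sum_ix_i$ and $\phi=-\Psi\beta$. Then $\|\phi\|\le1$. If a procedure has $\mathrm{FDR}\le\alpha$ at all these pairs, the expected fraction of indices $i$ for which $\hS$ meets the support of $x_i$ is at most $\alpha+o(1)$.
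\end{lemma}

\begin{proof}
We have $\|\phi\|\le M\sqrt q\|\beta\|_1\le CsL\sqrt{\kappa/n}\to0$. With this $\phi$ the response is $Y=E\beta+\xi$.

Fix $i$ and the vectors drawn from the other groups. Let $\P_x$ be the joint law of $(H,E,Y)$ and any auxiliary randomness when $x_i=x$, and let $\P_{z}$ be the law with $z_i$ in place of $x_i$. Under $\P_x$ and given $E$, the variable $\log(d\P_x/d\P_z)$ is Gaussian with mean $v/2$ and variance $v$, where $v=\|E(x-z_i)\|^2/\sigma^2$. W.h.p.\ $v\le\{2(1-\epsilon)+o(1)\}\log b$. Hence, uniformly over $x$ and events $\mathcal B$,
\[
\P_x(\mathcal B)\le b^{1-\epsilon/2}\,\P_z(\mathcal B)+o(1).
\]

Put $K=b^{\epsilon/4}$. Let $\mathcal B_x$ be the event that $\hS$ meets the support of $x$ and meets at most $K$ supports from $\mathcal X_i$. At most $K$ of these events occur together, so
\[
b^{-1}\sum_{x\in\mathcal X_i}\P_x(\mathcal B_x)\le b^{-\epsilon/2}K+o(1)=o(1).
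\]
It remains to count the groups in which more than $K$ supports are met. If $|\hS|\le ku\sqrt K$, there are at most $ku/\sqrt K=o(k)$ of them. If $|\hS|>ku\sqrt K$, the false discovery proportion is at least $1-K^{-1/2}$. That event has probability at most $\alpha/(1-K^{-1/2})=\alpha+o(1)$.
\end{proof}

When all supports have the same size, the fraction in the lemma bounds the power from above.

\subsection{Proof of Theorem \ref{thm:boundary}}

(a) Let $\tau=(1+\epsilon)\tau_*\vee\tau_0$ and $\emptyset\neq J\subseteq S_0$. By definition, $e(J)\ge n\tau^2d^2(J)/\sigma^2$. Taking $r=(1+\delta)d^2(J)$ in \eqref{taustar} gives
\[
2\log_+\frac{N\{(1+\delta)d^2(J)\}}{s}\le\frac{1+\delta}{(1+\epsilon)^2}\,e(J).
\]
Also $e(J)\ge n\tau_0^2|J|/(\kappa\sigma^2)\ge\ell|J|$. Since $s_0\ge s/2$ and $\ell\to\infty$, the right side of \eqref{visible} is at most $\{\sqrt{1+\delta}/(1+\epsilon)+o(1)\}\sqrt{e(J)}$.

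For $\delta\le\epsilon/20$ we have $(1-5\delta)(1+\epsilon)\ge1+\epsilon/2>\sqrt{1+\delta}$. Hence $\cV(\tau)=S_0$. No nonzero coefficient is below $\tau_0$, and Theorem \ref{thm:power} gives the claim.

(b) The relation $\tau_0=o(\tau_*)$ follows from \eqref{tau0} and \eqref{resolution}. The function $N$ is a right-continuous step function. It vanishes for $r<1/\kappa$, and it equals $p$ for $r\ge\kappa$ because $d^2(\{j\})=\Sigma_{jj}\le\kappa$. So the maximum in \eqref{taustar} is attained at some $r\in[1/\kappa,\kappa]$. For this $r$, condition \eqref{resolution} gives
\[
\frac{\log\{N(r)/s\}}{\ell}=\frac{n\tau_*^2r}{2\sigma^2\ell}\to\infty .
\]

Take $N(r)$ disjoint sets with $d^2(J)\le r$. Since $d^2(J)\ge|J|/\kappa$, each has at most $\kappa^2$ elements. At least $N(r)/\kappa^2$ of them therefore share a size $u\le\kappa^2\le s$. Put
\[
k=\lfloor s/u\rfloor,\qquad b=\lfloor N(r)/(\kappa^2s)\rfloor .
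\]
Then $s/2\le ku\le s$, $\log b=\{1-o(1)\}\log\{N(r)/s\}$ and $\log u=o(\log b)$.

Form $k$ groups of $b$ such sets. On each set $J$, let $x$ be $(1-\epsilon)\tau_*$ times a minimizer in \eqref{dN}. Then
\[
n\|x\|_\Sigma^2\le2(1-\epsilon)^2\sigma^2\log\{N(r)/s\}\le2(1-\epsilon)\sigma^2\log b ,
\]
and in particular $\|x\|^2\le2\kappa\sigma^2L/n$. Lemma \ref{lem:plant} applies with $z_i=0$, and all its pairs $(\beta,\phi)$ lie in $\Theta\{s,(1-\epsilon)\tau_*\}$. This proves (b).

Finally, taking $r=\kappa$ in \eqref{taustar} gives $n\tau_*^2\ge\sigma^2L/\kappa$. So \eqref{resolution} holds for bounded $\kappa$. \qed

\subsection{Proof of Theorem \ref{thm:additive}}

(a) If a signal $j$ has no $\Gamma$-neighbor in $S_0$, the only set to check in \eqref{visible} is $J=\{j\}$. There $\sqrt{e(J)}\ge(1+\epsilon)\sqrt{2\log(p/s)}$, while the right side is at most $\{1+o(1)\}\sqrt{2\log(p/s)}$ because $N\le p$. So $j$ is visible, and Theorem \ref{thm:power} proves the first claim.

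Under a uniformly drawn support, a given signal has a neighbor in $S_0$ with probability at most $Ds/p$. Now $Ds=4g^3\kappa^3sL=o(n)=o(p)$. All but $o(s)$ signals are thus visible in expectation, which proves the second claim.

(b) The graph $\Gamma$ has an independent set of size at least $p/(D+1)$. From it form $s$ groups of $b=\lfloor p/\{(D+1)s\}\rfloor$ indices. Since $\log D=o(L)$, we have $\log b=\{1-o(1)\}\log(p/s)$. Apply Lemma \ref{lem:plant} with $u=1$ and $z_i=0$ to the corresponding coordinate vectors multiplied by $(1-\epsilon)\tau_1$.

(c) The eigenvalues of this $\Sigma$ lie in $[1/\kappa,\kappa]$, and there are at least $s$ blocks. Put $\tau=\sigma\sqrt{\kappa\log\kappa/n}$ and $b=\lfloor\kappa\rfloor$. For $i\le s$, let $\mathcal X_i$ consist of the coordinate vectors of block $i$ multiplied by $\tau$, and let $z_i$ be their average.

The vector $x-z_i$ sums to zero within the block, so it is an eigenvector of $\Sigma$ with eigenvalue $1/\kappa$. Hence $n\|x-z_i\|_\Sigma^2\le n\tau^2/\kappa=\sigma^2\log\kappa\le(3/2)\sigma^2\log b$. Lemma \ref{lem:plant} applies with $\epsilon=1/4$ and $u=1$. The planted signals lie in different blocks, so they are separated. \qed

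\medskip
In the design of part (c), $\omega_{jj}\ge\kappa(1-1/b)$ within the blocks. With $\kappa=L/(\log L)^2$, the boundary for separated signals is $\tau_1$, while \eqref{product} demands $\{1+o(1)\}\kappa$ times as much squared signal. This is the gain quoted in the Introduction.

\subsection{Proof of Corollary \ref{cor:oracle}}

(a) For $j\in J\subseteq S_0$, extend $\beta_J$ by zeros to $S_0$. The Cauchy--Schwarz inequality gives $\beta_J\T\Sigma_{JJ}\beta_J\ge\beta_j^2/\omega_{jj}^{S_0}$. Also $N\le p$ and $\ell^{1/4}m^{1/2}=o(\sqrt L)$. So the stated coefficients belong to $\cV(\tau)$ with $\tau=\sigma\sqrt{2\log(p/s_0)/(\kappa n)}$. As $\kappa$ is bounded, $\tau_0=o(\tau)$. The last term in Theorem \ref{thm:power} is then $O(s_0\tau_0^2/\tau^2)=o(s_0)$.

(b) Let $t=(1-\epsilon)\sigma\sqrt{2\log(p/s)/n}$ and $x^{(j)}=t\,\Omega_j/\sqrt{\omega_{jj}}$. Then $\|x^{(j)}\|_\Sigma=t$ and $x_j^{(j)}=t\sqrt{\omega_{jj}}$, while $|x_k^{(j)}|<t\sqrt{\omega_{kk}}$ for $k\ne j$. Each support meets at most $u^2$ of the supports, so at least $p/u^2$ of them are disjoint. Apply Lemma \ref{lem:plant} with $k=\lfloor s/u\rfloor$, $b=\lfloor p/(u^2s)\rfloor$ and $z_i=0$. \qed

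\subsection{Proof of Proposition \ref{prop:debias-limit} and Verification of the Examples}

If $|\hS|>sL$, the false discovery proportion exceeds $1-1/L$. This has probability at most $\alpha+o(1)$. Otherwise either $\widehat t=\sqrt{2L}$ or $2\{1-\Phi(\widehat t\,)\}\le sL/p$, and in both cases $\widehat t\ge\{1-o(1)\}\sqrt{2\log(p/s)}$. Each signal exceeds this level with probability $o(1)$, uniformly over $j\in S_0$. This proves the proposition. \qed

\medskip
To evaluate $x\T\Sigma x$ we may use any variables $\eta_j$ with covariance $\Sigma$, and we take them Gaussian.

\emph{AR(1).} Here $\Sigma_{jk}=\rho^{|j-k|}$. Singletons have $d^2=1$. Pairs have $d^2\ge2(1-|\rho|)$, with equality for adjacent pairs. If $|J|\ge3$, condition on the interior variables of $J$. The two end variables are then independent, each with variance at least $1-\rho^2$, so $d^2(J)\ge2(1-\rho^2)\ge2(1-|\rho|)$. Thus $d_{\min}^2=1\wedge2(1-|\rho|)$, and at least $\lfloor p/2\rfloor$ disjoint sets attain it.

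\emph{MA(1).} Here $\eta_j=(\varepsilon_j+\vartheta\varepsilon_{j-1})/\sqrt{1+\vartheta^2}$ with independent standard normal $\varepsilon_j$. Let $j_1$ and $j_2$ be the smallest and largest elements of $J$. In $\sum_{j\in J}x_j\eta_j$, the terms in $\varepsilon_{j_1-1}$ and $\varepsilon_{j_2}$ alone contribute variance $(\vartheta^2x_{j_1}^2+x_{j_2}^2)/(1+\vartheta^2)\ge1$. So $d_{\min}^2=1$, attained by all singletons.

Table \ref{tab} now follows from \eqref{dmin}, Theorem \ref{thm:additive} and the standard limits of $\omega_{jj}$ away from the two ends of these Toeplitz matrices.

\emph{Inequality \eqref{strict}.} If $J$ contains a pair $K=\{j,k\}$, then $x\T\Sigma_{JJ}x\ge x_K\T(\Omega_{KK})^{-1}x_K\ge2/\{\omega(1+\theta)\}$. Singletons have $d^2=1$.

\end{document}
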